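\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\eps}{\varepsilon}

\title{What the cell fractions of one growing culture reveal about phenotypic switching: a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rates of phenotypic switching in cancer are usually inferred from cell fractions in large sorted populations. We ask what can be learned by following the fractions in one growing culture for an unlimited time. We use the irreducible, supercritical branching process of division, death and switching studied by Gunnarsson, Foo and Leder, conditioned on survival and observed at equally spaced times with Gaussian error. We show that at equilibrium, cell death can be exchanged for switching without changing the mean or covariance of the fractions in the large-population limit. We then determine when this exchange can be detected with certainty. If the measurement error lies, on an exponential scale, strictly between one cell and the square root of the population size, we classify the laws of the data completely: any two are equivalent or singular, according to an explicit criterion. If in addition all rates are positive and sampling is frequent enough to exclude aliasing, the switching rates are determined if and only if the slowest and fastest relaxation rates sum to at most half the growth rate. For two phenotypes, the second eigenvalue must be at least three quarters of the first. Under the same assumptions, the division rates are never determined for two or three phenotypes, but they are generically determined for four or more, even when the switching rates are not.
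\end{abstract}

\section{Introduction}

Many cancer cell populations move reversibly between phenotypic states that differ in their growth and in their sensitivity to drugs \cite{gupta,gfl}. A change in the composition of such a population can come from cells changing state, or from cells in one state dividing or dying faster than the others. These explanations have different consequences for treatment, so it is important to know which experiments can separate them.

The standard experiment sorts a cell line into pure subpopulations and records the fraction of cells in each state as they return to equilibrium. Gunnarsson, Foo and Leder \cite{gfl} developed a likelihood framework for this design, based on a multitype branching process. They found that the switching rates are the easiest parameters to recover from fractions, while the division rates are among the hardest. Their theory concerns large starting populations and a separate culture for each time point. They examined repeated measurements of one culture by simulation, and they raised the question of what can be identified from more limited data.

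Here we take one culture, started from any finite number of cells, and we record its cell fractions for an unlimited time. Two effects then compete. The culture approaches equilibrium, so the signal fades. The culture also grows, so the random fluctuations that hide the signal fade too. Our question is whether the resulting record determines the rates.

The answer depends on the ratio between the speed of equilibration and the speed of growth. For two phenotypes, let $\sigma$ be the growth rate and $r$ the rate at which the fractions relax. The fluctuations of the process are known to change character at $r=\sigma/2$. We find that inference has a different threshold. With sufficiently precise measurements, in the sense of Corollary \ref{cor:rates}, the switching rates are determined exactly when
\[
r\le\sigma/4 .
\]
The obstruction is a symmetry that exchanges death for switching. It is exact for the linearized dynamics, and only a quadratic term breaks it. For any number of phenotypes, and in the same range of precision, we identify everything that the record determines.

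Section \ref{sec:review} reviews earlier work, and Section \ref{sec:model} defines the model and the data. Section \ref{sec:results} states the results and works out the case of two phenotypes. Section \ref{sec:discussion} discusses their limitations. All proofs are in the appendices.

\section{Review of prior identifiability results}\label{sec:review}

Yakovlev and Yanev \cite{yy} proved a central limit theorem for the type fractions of a branching process at a fixed time, as the number of ancestors grows. Gunnarsson, Foo and Leder \cite{gfl} extended it to mixed starting populations. They also showed that if every phenotype is isolated in turn, the initial slopes of the mean fractions give the switching rates, and the initial curvatures give the differences between net birth rates. Variation of the fractions between many clones has been used to infer switching kinetics as well \cite{sgs}. These approaches gain information from many ancestors or many cultures.

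For a single growing population, the theory mainly concerns counts. Lockhart \cite{lockhart} showed that, under regularity conditions, the offspring mean and variance are essentially the only consistently estimable parameters of a supercritical Galton--Watson process. Braunsteins, Hautphenne and Kerlidis \cite{bhk} extended this theory to controlled branching processes. With several types, Asmussen and Keiding \cite{ak} studied estimation of the growth rate, and Maaouia and Touati \cite{mt} studied estimation of the offspring means and covariances. Recent work on aggregated data treats total counts in an ergodic process with immigration \cite{bmw}.

The change in fluctuations when the second eigenvalue crosses half the first is due to Kesten and Stigum \cite{ks} and Athreya \cite{athreya}; see also Janson \cite{janson}. We know of no earlier classification of the laws of a trajectory of fractions, and no earlier appearance of the threshold found here. Two ideas in our proofs are borrowed. Comparing branching processes through the total variation distances between their transitions goes back to Lockhart \cite{lockhart}. Deciding equivalence through a sum of one-step discrepancies goes back to Kakutani \cite{kakutani} and to Kabanov, Liptser and Shiryaev \cite{kls}.

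\section{Models and methods}\label{sec:model}

\subsection{Multitype branching process model}

\subsubsection{Parameters}

We use the model of \cite{gfl} with $K\ge2$ types. Cells behave independently. A cell of type $j$ has division rate $b_j\geq0$, death rate $d_j\geq0$, and rate $\nu_{jk}\geq0$ of switching to type $k\ne j$. We write $\theta=(b,d,\nu)$ and $\lambda=b-d$. The generator $A$ has entries
\[
a_{jk}=\nu_{jk}\quad(k\ne j),\qquad a_{jj}=\lambda_j-\sum_{k\ne j}\nu_{jk}.
\]
The mean matrix is $M(t)=e^{tA}$, and $M:=M(1)$. The row vector of cell numbers is $Z(t)$, and $Z(0)\neq0$ is arbitrary and fixed. With $\one$ the column vector of ones, the cell fractions are $\Delta(t)=Z(t)/(Z(t)\one)$.

Throughout, $A$ is irreducible and its Perron eigenvalue $\sigma$ is positive. Let $\gamma$ and $\beta$ be the positive left and right eigenvectors, normalized by $\gamma\one=\gamma\beta=1$. Then $\gamma$ is the equilibrium composition and $\beta_j$ is the reproductive value of type $j$. Almost surely,
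\begin{equation}\label{eq:W}
e^{-\sigma t}Z(t)\to W\gamma ,
\end{equation}
where $W>0$ exactly on the event of survival, which has positive probability \cite[Section V.7]{an}.

\subsubsection{Relaxation rates and fluctuations}

Define
\[
H=\{\text{row vectors }x: x\one=0\},\qquad V=\{\text{column vectors }f:\gamma f=0\},\qquad Q=I-\one\gamma .
\]
The pairing $xf$ makes $H$ and $V$ dual to each other. The space $V$ is invariant under $A$ and carries all eigenvalues $\mu\ne\sigma$. We call the positive numbers $\sigma-\operatorname{Re}\mu$ the \emph{relaxation rates}, and we let $\rmin$ and $\rmax$ be the smallest and the largest. For $v\in V$, set
\[
r(v)=-\lim_{t\to\infty}t^{-1}\log\big|e^{-\sigma t}M(t)v\big|,\qquad r(0)=\infty .
\]
This is the smallest relaxation rate among the generalized eigenspaces in which $v$ has a nonzero component.

Let $\Sigma^{(j)}(t)$ be the covariance matrix of $Z(t)$ started from one cell of type $j$, and put
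\[
\Sigma(t)=\sum_j\gamma_j\Sigma^{(j)}(t),\qquad S(t)=e^{-2\sigma t}Q^\top\Sigma(t)Q,\qquad S=S(1).
\]
For a culture started from $N$ cells in proportions $\gamma$, the Gaussian approximation of \cite{gfl} gives $\Delta(t)$ mean $\gamma$ and covariance $S(t)/N$.

\subsection{Experimental assumptions}

We take the interval between measurements as the unit of time. The data are
\begin{equation}\label{eq:data}
Y_n=\Delta(n)+\omega_n\eta_n,\qquad \omega_n=\omega e^{-\kappa n},\qquad n=1,2,\ldots
\end{equation}
The $\eta_n$ are independent standard Gaussian vectors in $H$, independent of the cells. The constants $\omega>0$ and $\kappa$ are known, and $0\le\kappa<\sigma$.

The case $\kappa=0$ is a measurement error of constant size. The case $\kappa=\sigma/2$ has the order of the sampling error made by scoring a fixed percentage of the cells. The condition $\kappa<\sigma$ says that the error exceeds one cell. Without such a condition, the denominators of the fractions would carry information about the counts. The larger of the measurement error and the intrinsic noise decays at rate
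\[
\chi=\min(\kappa,\sigma/2).
\]

Let $P_\theta$ be the law of $(Y_n)_{n\ge1}$ conditioned on survival. If $P_\theta$ and $P_{\tilde\theta}$ are \emph{singular}, the record separates the two models without error. If they are \emph{equivalent}, meaning that they have the same null sets, then no quantity on which the models differ has an estimator that is consistent under both. Indeed, such an estimator would converge almost surely along a subsequence to two different limits.

All results below hold for every $Z(0)$, sorted or not. Equivalence and singularity pass to finite products, so the theorems also hold for any fixed number of independent surviving cultures.

\section{Results}\label{sec:results}

\subsection{Exchanging cell death for phenotypic switching}

For $v\in V$, define the model $\theta^v$ by
\begin{equation}\label{eq:exchange}
b^v_j=b_j,\qquad d^v_j=d_j-v_j,\qquad \nu^v_{jk}=\nu_{jk}+v_j\gamma_k .
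\end{equation}
When $v_j>0$, some deaths of type-$j$ cells are replaced by switches to a type drawn from $\gamma$. When $v_j<0$, the replacement goes the other way. We call $v$ \emph{admissible} if the new rates are nonnegative and irreducible. If all rates of $\theta$ are positive, every small $v\in V$ is admissible.

\begin{proposition}\label{prop:exchange}
Let $v$ be admissible. The models $\theta$ and $\theta^v$ have the same $\sigma$, the same $\gamma$, the same restriction $A|_V$, and the same $S(t)$ for all $t$. Their reproductive values differ by $\beta^v-\beta=(\sigma I-A|_V)^{-1}v$.
\end{proposition}
\begin{proof}Appendix \ref{app:exchange}.\end{proof}

Thus, for a culture started at equilibrium, the Gaussian model for fractions in \cite{gfl} is the same under $\theta$ and $\theta^v$, given the same measurement error. The reason is that, to first order, adding a cell of average composition does not move the fractions.

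\subsection{A threshold for detecting the exchange}

A real culture is never exactly at equilibrium, and its deviations may expose the exchange.

\begin{theorem}\label{thm:threshold}
Let $0\le\kappa<\sigma$ and let $v\ne0$ be admissible. The laws $P_\theta$ and $P_{\theta^v}$ are singular if
\[
\rmin+r(v)\le\min(\kappa,\sigma/2),
\]
and they are equivalent otherwise.
\end{theorem}
\begin{proof}Appendices \ref{app:canonical} and \ref{app:singular}.\end{proof}

The threshold can be understood as follows. The deterministic dynamics of the fractions under the two models first differ in a quadratic term. This term is the deviation from equilibrium multiplied by one particular component of that deviation. When both decay more slowly than the noise, their product at time $n$ has exponential order $e^{-(\rmin+r(v))n}$. It must be seen against noise of order $e^{-\chi n}$. At equality, each measurement carries an amount of information that does not decay, and this is enough.

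In particular, a measurement error of constant size never permits certain detection. Increasing $\kappa$ from $\sigma/2$ towards $\sigma$ does not move the threshold.

\subsection{Complete identifiability analysis}

\subsubsection{Equivalent models}

When the measurement error is smaller than the intrinsic noise, we can compare arbitrary pairs of models. Tildes mark the quantities that belong to $\tilde\theta$.

\begin{theorem}\label{thm:class}
Let $\theta$ and $\tilde\theta$ be irreducible $K$-type models with $\sigma,\tilde\sigma\in(\kappa,2\kappa)$. Then $P_\theta$ and $P_{\tilde\theta}$ are equivalent if the following four conditions hold, and singular otherwise:
\begin{enumerate}[(i)]
\item $\tilde\gamma=\gamma$ and $\tilde\sigma=\sigma$;
\item $\tilde M=M$ on $V$;
\item $\tilde S=cS$ for some $c>0$;
\item $\rmin+r(\tilde\beta-\beta)>\sigma/2$.
\end{enumerate}
\end{theorem}
\begin{proof}Appendices \ref{app:canonical} and \ref{app:singular}.\end{proof}

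The growth rate is visible in the shrinking of the fluctuations, although no cell is counted. The constant $c$ appears because the size of the fluctuations is confounded with the unobserved variable $W$ in \eqref{eq:W}. Condition (iv) says that only sufficiently slow components of the reproductive values are visible.

\subsubsection{Switching rates and division rates}

Let $\Theta_\kappa$ be the set of irreducible $K$-type models with $\kappa<\sigma<2\kappa$ whose eigenvalues satisfy $|\operatorname{Im}\mu|<\pi$. The last condition excludes aliasing, and it is automatic for $K=2$. We say that a parameter is \emph{determined at} $\theta$ if $P_\theta$ is singular to $P_{\tilde\theta}$ for every $\tilde\theta\in\Theta_\kappa$ at which the parameter has a different value. Put
\[
s_{jk}=\frac{\nu_{jk}}{\gamma_k}+\frac{\nu_{kj}}{\gamma_j},\qquad j\ne k .
\]
We call $s$ \emph{additive} if there are real numbers $a_j$ with $s_{jk}=a_j+a_k$ for all $j\ne k$.

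\begin{corollary}\label{cor:rates}
Let $\theta\in\Theta_\kappa$ have all rates positive.
\begin{enumerate}[(1)]
\item The array $\nu$ of switching rates is determined at $\theta$ if and only if $\rmin+\rmax\le\sigma/2$. The same holds for the vector $\lambda$ of net birth rates.
\item The vector $b$ of division rates is determined at $\theta$ if and only if $s$ is not additive. For $K\le3$, $s$ is always additive. For $K\ge4$, it is additive only on a Lebesgue null set of models.
\end{enumerate}
\end{corollary}
\begin{proof}Appendix \ref{app:rates}.\end{proof}

For generic models with $K\geq4$ and $\rmin+\rmax>\sigma/2$, the division rates are therefore determined while the switching rates are not. This reverses the order of difficulty found in \cite{gfl} for short experiments with sorted cells.

\subsection{Application: Two phenotypes}

For $K=2$ there is one relaxation rate,
\[
r=\sqrt{(a_{11}-a_{22})^2+4\nu_{12}\nu_{21}} .
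\]
The condition in Corollary \ref{cor:rates}(1) becomes $r\le\sigma/4$. Equivalently, the second eigenvalue is at least $3\sigma/4$.

For example, let $b=(2,2)$, $d=(1,1)$ and $\nu_{12}=\nu_{21}=r/2$, so that $\sigma=1$, and let $1/2\le\kappa<1$. The vector $v=(a,-a)^\top$ gives
\[
d^v=(1-a,1+a),\qquad \nu^v_{12}=(r+a)/2,\qquad \nu^v_{21}=(r-a)/2 .
\]
If $r=0.3$, no length of observation separates with certainty the symmetric rates $(0.15,0.15)$ from the rates $(0.29,0.01)$, obtained with $a=0.28$. If $r\le0.25$, every admissible $a\ne0$ is detected.

The threshold lies in a biologically relevant range. For SW620 colon cancer cells, Model Ia of \cite{gfl} gives $\nu_{21}=0.157$, $\nu_{12}=0.057$ and $\lambda_2-\lambda_1=0.084$ per day. Then $r\approx0.19$ per day, and $r\le\sigma/4$ corresponds to a doubling time of at most about 22 hours.

Strictly below the threshold there is a simple estimator. Let $x_n$ be the first coordinate of $Y_n$. The deterministic dynamics advance the fraction of type-1 cells by the M\"obius map
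\[
\mathcal F(x)=\frac{xM_{11}+(1-x)M_{21}}{x(M_{11}+M_{12})+(1-x)(M_{21}+M_{22})}.
\]
This map determines $M$ up to a scalar. Hence it determines $\nu_{12}$, $\nu_{21}$ and $\lambda_2-\lambda_1$, which are continuous functions of it.

\begin{proposition}\label{prop:mobius}
Let $K=2$, $\kappa<\sigma$ and $2r<\min(\kappa,\sigma/2)$. Almost surely under $P_\theta$, the M\"obius map that sends $(x_n,x_{n+1},x_{n+2})$ to $(x_{n+1},x_{n+2},x_{n+3})$ converges to $\mathcal F$. The four most recent measurements thus give strongly consistent estimates of $\nu_{12}$, $\nu_{21}$ and $\lambda_2-\lambda_1$.
\end{proposition}
\begin{proof}Appendix \ref{app:mobius}.\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that the fractions of a growing culture confound death with switching, and that longer observation removes this confounding only when equilibration is slow compared with growth. The sorted designs of \cite{gfl} avoid the problem by placing a large population far from equilibrium at the start.

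Several limitations should be kept in mind. First, equivalence of two laws rules out consistent estimation, but it does not make the data uninformative. A large sorted culture can give accurate estimates from its first few measurements. Our results say when the remaining uncertainty can be driven to zero by waiting.

Second, the positive results assume uninterrupted exponential growth and increasingly precise measurements. They do not cover passaging or saturation. Third, the complete classification requires $\sigma/2<\kappa<\sigma$. For coarser measurements we have settled the exchange \eqref{eq:exchange}, but not every other ambiguity. Finally, Theorem \ref{thm:class} and Corollary \ref{cor:rates} separate pairs of models. We have constructed an estimator only for two phenotypes, strictly below the threshold.

\appendix

\section{Proof of Proposition \ref{prop:exchange}}\label{app:exchange}

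By \eqref{eq:exchange}, the generator of $\theta^v$ is $A+v\gamma$. It agrees with $A$ on $V$. Since $\gamma v=0$, it has the positive left eigenvector $\gamma$ with eigenvalue $\sigma$. For $h\in V$,
\[
(A+v\gamma-\sigma I)(\beta+h)=v-(\sigma I-A)h ,
\]
which gives the formula for $\beta^v$.

For the covariance we use the following formula from \cite[Proposition 3]{gfl}, in which products of column vectors are taken coordinatewise and $f_s=M(s)f$:
\[
f^\top\Sigma^{(j)}(t)f=2\int_0^t\big(M(t-s)(bf_s^2)\big)_j\,ds+\big(M(t)f^2\big)_j-(f_t)_j^2 .
\]
Average over $j$ with weights $\gamma_j$, and use $\gamma M(t)=e^{\sigma t}\gamma$. Differentiating $e^{\sigma(t-s)}\gamma(f_s^2)$ in $s$ lets us put the last two terms under the integral. For $f\in V$ we have $Qf=f$, so
\begin{equation}\label{eq:SG}
f^\top S(t)f=e^{-\sigma t}\int_0^te^{-\sigma s}G(M(s)f)\,ds ,
\end{equation}
where
\begin{align}
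G(f)&=\sigma\gamma(f^2)-2\gamma(f\,Af)+2\gamma(bf^2)\label{eq:G1}\\
&=\sum_j\gamma_j\Big[(b_j+d_j)f_j^2+\sum_{k\ne j}\nu_{jk}(f_k-f_j)^2\Big].\label{eq:G2}
\end{align}
The two expressions agree because $\gamma A=\sigma\gamma$. The columns of $Q$ lie in $V$, so \eqref{eq:SG} determines $S(t)$. By \eqref{eq:G1}, it depends only on $\sigma$, $\gamma$, $b$ and $A|_V$. \qed

\section{Comparison lemmas}\label{app:lemmas}

We write $\|\cdot\|$ for total variation distance. A sequence is \emph{negligible} if it is $O(e^{-cn})$ for some $c>0$, where the constants may depend on the sample path. The symbol $\eps_n$ denotes any negligible sequence.

Two random sequences are \emph{tail equivalent} if the same tail events have probability zero for both. This relation is preserved when a measurable map, possibly depending on $n$, is applied to the $n$-th terms.

\begin{lemma}\label{lem:noise}
Let $(u_n)$ and $(u_n')$ be random sequences in $H$, independent of $(\eta_n)$. The laws of $(u_n+\omega_n\eta_n)$ and $(u'_n+\omega_n\eta_n)$ are equivalent in each of these cases:
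\begin{enumerate}[(a)]
\item $\sum_n|u_n-u_n'|^2/\omega_n^2<\infty$ almost surely;
\item $(u_n)$ and $(u_n')$ are tail equivalent.
\end{enumerate}
\end{lemma}
\begin{proof}
For a deterministic sequence $u$, let $\Gamma_u$ be the law of $(u_n+\omega_n\eta_n)$. By Kakutani's theorem for Gaussian product measures \cite{kakutani}, $\Gamma_u$ and $\Gamma_{u'}$ are equivalent when the sum in (a) is finite. This proves (a). It also shows that $\{u:\Gamma_u(B)=0\}$ is a tail event for every Borel set $B$. The noisy sequence gives $B$ probability zero exactly when the signal lies in this event almost surely. This proves (b).
\end{proof}

\begin{lemma}\label{lem:chains}
Let $(x_n)$ and $(x'_n)$ be Markov chains on $\R^K$ with kernels $P_n$ and $P'_n$. Suppose that the laws of $x_n$ and $x_n'$ are equivalent on a Borel set $D$ for every $n\geq1$. Let $E$ be a tail event such that every path $(y_n)\in E$ eventually stays in $D$ and satisfies
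\[
\sum_n\|P_n(y_n,\cdot)-P'_n(y_n,\cdot)\|<\infty .
\]
Then a tail event $B\subset E$ has probability zero for one chain if and only if it does for the other.
\end{lemma}
\begin{proof}
Write the minimum of the two kernels as $a_n(x,y)P_n(x,dy)$ with $0\le a_n\le1$. Given the past up to time $n$, the mean of $1-a_n(x_n,x_{n+1})$ is $\|P_n(x_n,\cdot)-P_n'(x_n,\cdot)\|$. A series of nonnegative adapted variables converges almost surely wherever the series of conditional means does. Hence $\sum_n(1-a_n(x_n,x_{n+1}))<\infty$ almost surely on $E$.

Suppose that $B$ has positive probability for $(x_n)$. Then for some $m\geq1$,
\[
\mathbb E\Big[1_B\,1_{\{x_m\in D\}}\prod_{n\ge m}a_n(x_n,x_{n+1})\Big]>0 .
\]
Start both chains at time $m$ from a point $x$. The law of the first, weighted by this product, is dominated by the law of the second. This holds on cylinder sets and therefore on all Borel sets. So the second chain gives $B$ positive probability from a set of starting points in $D$ that has positive measure for $x_m$, and hence for $x'_m$. The converse follows by symmetry.
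\end{proof}

\begin{lemma}\label{lem:near}
Let $\Gamma$ be a nondegenerate centered Gaussian law on $\R^K$. Let $J_n$ be measurable maps that are $C^1$ on the ball $\{|x|\le n\}$ for large $n$. If
\[
\sup_{|x|\le n}\big(|J_n(x)-x|+|DJ_n(x)-I|\big)
\]
is negligible, then $\sum_n\|\Gamma\circ J_n^{-1}-\Gamma\|<\infty$.
\end{lemma}
\begin{proof}
Let $p$ be the density of $\Gamma$. For large $n$, the map $J_n$ is injective on the ball. The image of the restriction of $\Gamma$ to the ball has density
\[
p(x)/|\det DJ_n(x)|=(1+\eps_n)\,p(J_n(x))
\]
at $J_n(x)$, uniformly in $x$. The distance is therefore at most $\eps_n+\Gamma(|x|>n)$.
\end{proof}

\begin{lemma}\label{lem:llt}
Each $\Sigma^{(j)}(1)$ is nonsingular. Let $Z(0)=z$ and $N=z\one$, and let $U$ be an independent uniform vector on $[0,1)^K$. The law of $Z(1)+U$ is within $CN^{-1/(K+2)}$ of $\mathcal N\big(zM,\sum_jz_j\Sigma^{(j)}(1)\big)$ in total variation, where $C$ depends only on $\theta$.
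\end{lemma}
\begin{proof}
The model is irreducible, and some type divides because $\sigma>0$. So the family of one cell at time 1 takes every value of total size one or two with positive probability. Its covariance is therefore nonsingular, and its characteristic function has modulus less than one on $[-\pi,\pi]^K\setminus\{0\}$. All its moments are finite, by comparison with a Yule process.

On $[-\pi,\pi]^K$, this characteristic function and that of the matching Gaussian are thus bounded by $e^{-c|t|^2}$, and they differ by at most $C|t|^3$. Telescoping over the $N$ ancestors bounds the difference of the products by $CN|t|^3e^{-c(N-1)|t|^2}$.

Fourier inversion now shows that the point probabilities of $Z(1)$ differ from the Gaussian density by $O(N^{-(K+1)/2})$, uniformly. The gradient of that density is of the same order. Hence the same bound holds with the density of $Z(1)+U$ in place of the point probabilities.

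Integrate over the ball of radius $N^{1/2+\delta}$ about $zM$, and use Chebyshev's inequality outside it. The distance is $O(N^{-1/2+K\delta}+N^{-2\delta})$. Take $\delta=1/(2K+4)$.
\end{proof}

\section{A canonical form for the data}\label{app:canonical}

Set $\rho=e^{\sigma/2}$ and $T=e^{-\sigma}MQ$. We have $QMQ=MQ$, and $xTf=e^{-\sigma}xMf$ for $x\in H$ and $f\in V$. So $T$ acts invertibly on $H$, with spectral radius $e^{-\rmin}$. For two models with the same $\gamma$ and $\sigma$, condition (ii) of Theorem \ref{thm:class} is equivalent to $T=\tilde T$ on $H$.

Let $X_0$ be a standard Gaussian vector in $H$, and define
\begin{equation}\label{eq:X}
X_{n+1}=\rho X_nT+\xi_{n+1},
\end{equation}
where the $\xi_n$ are independent with law $\mathcal N(0,e^\sigma S)$. Put
\[
\alpha=\max(\sigma/2-\rmin,0),\qquad \alpha(f)=\max(\sigma/2-r(f),0).
\]
Since $\xi_n=O(n)$ almost surely, iterating \eqref{eq:X} gives
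\begin{equation}\label{eq:growth}
|X_n|\le e^{(\alpha+o(1))n},\qquad |X_nf|\le e^{(\alpha(f)+o(1))n}\quad(f\in V).
\end{equation}
In particular, $\rho^{-n}X_n$ is negligible. Let $w$ be independent of $(X_n)$, with a positive density on $(0,\infty)$. For $h\in V$, define
\[
u_n^h=\frac{X_n}{w\rho^n-X_n(\beta+h)} .
\]

\begin{proposition}\label{prop:canonical}
Let $0\le\kappa<\sigma$, and let $h\in V$ satisfy $\rmin+r(h)>\chi$, which includes $h=0$. Then $P_\theta$ is equivalent to the law of $(\gamma+u_n^h+\omega_n\eta_n)_{n\geq1}$.
\end{proposition}

\begin{proof}
\emph{Step 1: Smoothing the counts.} Let $\hat Z_n=Z(n)+U_n$, where the $U_n$ are independent and uniform on $[0,1)^K$. This is a Markov chain, since $Z(n)=\lfloor\hat Z_n\rfloor$. On survival, its fractions $\hat\Delta_n$ differ from $\Delta(n)$ by $O(e^{-\sigma n})$. As $\kappa<\sigma$, Lemma \ref{lem:noise}(a) lets us replace $\Delta(n)$ by $\hat\Delta_n$.

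The vector $Z(n+1)-Z(n)M$ has second moment $O(e^{\sigma n})$. By the Borel--Cantelli lemma, it is $O(n\rho^n)$ almost surely. Hence
\[
Z(n+1)Q=e^\sigma Z(n)QT+O(n\rho^n),
\]
and it follows that $e^{-\sigma n}\hat Z_nQ$ is negligible.

\emph{Step 2: Square-root coordinates.} The map
\[
\Psi(y)=\big(\sqrt{y\beta},\ yQ/\sqrt{y\beta}\big)
\]
is a diffeomorphism from $\{y:y\beta>0\}$ onto $(0,\infty)\times H$. If $\Psi(y)=(R,X)$, then
\begin{equation}\label{eq:inverse}
y=R^2\gamma+R\big(X-(X\beta)\gamma\big),\qquad \frac{y}{y\one}-\gamma=\frac{X}{R-X\beta}.
\end{equation}

Take independent vectors $g_n\sim\mathcal N(0,\Sigma(1))$, and put $\zeta_n=g_n\beta/(2\rho)$ and $\xi_n=g_nQ/\rho$. Then $(\zeta_n,\xi_n)$ is nondegenerate on $\R\times H$, and $\xi_n$ has the law required in \eqref{eq:X}. We compare $\Psi(\hat Z_n)$ with the linear Gaussian chain $(R_n,X_n)$ defined by \eqref{eq:X} and
\[
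R_{n+1}=\rho R_n+\zeta_{n+1},
\]
where $R_0$ is an independent standard Gaussian variable. For now, let $w=\lim\rho^{-n}R_n$.

Let $E$ be the set of paths for which $\rho^{-n}R_n$ has a positive finite limit and $\rho^{-n}X_n$ is negligible. Up to null sets, $E$ is the survival event for the first chain, by \eqref{eq:W} and Step 1. For the second chain it is $\{w>0\}$.

Fix a path in $E$. Let $(R,X)$ be its state at a large time $n$, and let $y=\Psi^{-1}(R,X)$. By \eqref{eq:inverse}, $\lfloor y\rfloor=R^2(\gamma+\eps_n)$. Apply Lemma \ref{lem:llt}, and then apply Lemma \ref{lem:near} to an affine map. They show that the law of $\hat Z_{n+1}$ given $\hat Z_n=y$ is within a summable distance of the law of $yM+Rg_{n+1}$. Dropping the index $n+1$, direct substitution gives
\[
\Psi(yM+Rg)=\Big(\rho Rq,\ \frac{\rho XT+\xi}{q}\Big),\qquad q=\Big(1+\frac{2\zeta}{\rho R}\Big)^{1/2}.
\]
As a function of $(\zeta,\xi)$ on the ball of radius $n$, this differs from $(\rho R+\zeta,\rho XT+\xi)$ by $O(n(n+|X|)/R)$ in the $C^1$ norm. That bound is negligible. By Lemma \ref{lem:near}, the distances between the two kernels are summable along the path.

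For $n\geq1$, the vector $Z(n)$ takes every value of total size at least $Z(0)\one$ with positive probability. So the time-$n$ laws of both chains are equivalent to Lebesgue measure on
\[
D=\Psi\big(\{y:\min_jy_j\ge Z(0)\one\}\big).
\]
Every path in $E$ eventually stays in $D$, so Lemma \ref{lem:chains} applies. We conclude that $(\hat\Delta_n-\gamma)$, given survival, is tail equivalent to $\big(X_n/(R_n-X_n\beta)\big)$, given $w>0$.

\emph{Step 3: Separating the scale.} We have
\[
w=R_0+\sum_{k\ge1}\rho^{-k}\zeta_k,\qquad R_n=w\rho^n+L_n,\qquad L_n=-\sum_{k>n}\rho^{n-k}\zeta_k .
\]
The sequence $x_n=(L_n,X_n)$ is a function of $X_0$ and $(g_k)$. Given these variables, $w$ has an everywhere positive density, because of $R_0$. After passing to an equivalent law, we may therefore take $w$ to be independent of $(x_n)$, with a positive density on $(0,\infty)$.

The sequence $(x_n)$ is a Markov chain. To see this, note that $L_{n+1}=\rho L_n+\zeta_{n+1}$, so its past up to time $n$ is generated by $X_0,g_1,\ldots,g_n$ and $L_n$. The pair $(L_n,g_{n+1})$ is independent of $X_0,g_1,\ldots,g_n$. Thus $g_{n+1}$, given the past, is Gaussian with a mean linear in $L_n$ and a fixed covariance. This covariance is nondegenerate, because $L_n$ also involves $\zeta_{n+2}$.

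The kernel at $x=(L,X)$ is therefore a fixed nondegenerate Gaussian law translated to
\[
m(x)=(aL,\ \rho XT+Lc),
\]
for constants $a\in\R$ and $c\in H$.

\emph{Step 4: Absorbing $L_n$ and $h$.} Suppose that $\rmin+r(h)>\sigma/2$. This is equivalent to $\alpha+\alpha(h)<\sigma/2$. Fix $w>0$ and define
\[
\Phi_n(L,X)=\Big(L,\ \frac{X}{1+(L+Xh)/(w\rho^n)}\Big).
\]
This map has the rational inverse
\[
\Phi_n^{-1}(L,X')=\Big(L,\ X'\,\frac{1+L/(w\rho^n)}{1-X'h/(w\rho^n)}\Big).
\]
Hence $x_n'=\Phi_n(x_n)=(L_n,X_n')$ is a Markov chain. The time-$n$ laws of both $x_n$ and $x_n'$ are equivalent to Lebesgue measure.

Call a path \emph{good} if $|L_n|\le e^{o(n)}$, $|X_n|\le e^{(\alpha+o(1))n}$, and $|X_nf|\le e^{(\alpha(h)+o(1))n}$ for all $f\in V$ with $r(f)\ge r(h)$. These $f$ form an $M$-invariant subspace, so $m$ maps good paths to good paths.

Within distance $n$ of the $n$-th point of a good path, $\Phi_n$ and $\Phi_n^{-1}$ move points by at most
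\[
e^{(\alpha+\alpha(h)-\sigma/2+o(1))n},
\]
and their derivatives differ from $I$ by at most $e^{(\alpha-\sigma/2+o(1))n}$. Both bounds are negligible, and they also hold for $\Phi_{n+1}$. In particular, $\Phi_n$ and $\Phi_n^{-1}$ preserve good paths. By \eqref{eq:growth}, both chains are almost surely good.

Let $(y_n)$ be a good path. After centering at $m(y_n)$, the kernel of the primed chain at $y_n$ is the image of the fixed Gaussian law under
\[
z\mapsto\Phi_{n+1}\big(m(\Phi_n^{-1}y_n)+z\big)-m(y_n).
\]
These maps satisfy Lemma \ref{lem:near}. By Lemma \ref{lem:chains}, the chains $(x_n)$ and $(x_n')$ are tail equivalent. Now
\[
\frac{X_n}{w\rho^n+L_n-X_n\beta}=\frac{X_n'}{w\rho^n-X_n'(\beta+h)} .
\]
So the left side is tail equivalent to $(u^h_n)$ for each fixed $w$, and hence also after integrating over $w$. Steps 1--3 and Lemma \ref{lem:noise}(b) prove the proposition in this case.

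\emph{Step 5: Coarser measurements.} The remaining case is $\kappa<\rmin+r(h)\le\sigma/2$. Step 4 gives the result for $u^0$. By \eqref{eq:growth},
\[
|u_n^h-u_n^0|=O\big(\rho^{-2n}|X_n|\,|X_nh|\big)\le e^{(-\rmin-r(h)+o(1))n}.
\]
Lemma \ref{lem:noise}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of equivalence in Theorems \ref{thm:threshold} and \ref{thm:class}]
Suppose that (i)--(iii) hold and that $h=\tilde\beta-\beta$ satisfies $\rmin+r(h)>\chi$. Apply Proposition \ref{prop:canonical} to $\theta$ with this $h$, and to $\tilde\theta$ with $0$.

In the canonical form for $\tilde\theta$, divide both $X_n$ and $w$ by $\sqrt c$. This leaves $u_n^0$ unchanged and replaces $\tilde S$ by $S$. The two canonical forms now differ only in the laws of $X_0$ and $w$, which are equivalent. So $P_\theta$ and $P_{\tilde\theta}$ are equivalent.

For Theorem \ref{thm:class}, note that $\chi=\sigma/2$. For Theorem \ref{thm:threshold}, Proposition \ref{prop:exchange} gives (i)--(iii) and $r(\beta^v-\beta)=r(v)$.
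\end{proof}

\section{Proof of singularity in Theorems \ref{thm:threshold} and \ref{thm:class}}\label{app:singular}

In all the singular cases, $\kappa>0$. Thus $Y_n\to\gamma$ almost surely, which settles the case $\gamma\ne\tilde\gamma$. From now on, $\gamma=\tilde\gamma$ and $y_n=Y_n-\gamma$.

By Proposition \ref{prop:canonical}, almost sure statements under $P_\theta$ can be checked with $y_n=u_n+\omega_n\eta_n$, where $u_n=u_n^0$. Let $\mathcal G_n$ be generated by $w$, $X_0$, and the $\xi_k,\eta_k$ with $k\le n$. We use two standard consequences of martingale theory \cite[Chapter 2]{hh}. In both, $a_n$ is $\mathcal G_n$-measurable.
\begin{enumerate}[(M1)]
\item If $B$ is a fixed linear map that is nonzero on $H$, then almost surely $a_n+\xi_{n+1}B/w$ does not tend to zero. This is L\'evy's conditional Borel--Cantelli lemma, applied after multiplying by $w$.
\item On $\{\sum_k|a_k|^2=\infty\}$, almost surely $\sum_{k\le n}\langle\xi_{k+1},a_k\rangle=o\big(\sum_{k\le n}|a_k|^2\big)$. This is the martingale strong law.
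\end{enumerate}

\subsection{Residuals}

For $u\in H$, define
\begin{equation}\label{eq:F}
F(u)=\frac{(\gamma+u)M}{(\gamma+u)M\one}-\gamma=\frac{uT}{1+u(I-T)\beta}.
\end{equation}
The second form follows from $\one=\beta-Q\beta$. With $\ell(\pi)=\pi/(1-\pi\beta)$, we have $F(\ell(\pi))=\ell(\pi T)$ and $u_n=\ell(X_n/(w\rho^n))$. The sequences $u_n$ and $y_n$ are negligible, $D\ell(0)=I$, and $DF(0)=T$. Therefore \eqref{eq:X} gives
\begin{equation}\label{eq:ures}
u_{n+1}=F(u_n)+\rho^{-n-1}(\xi_{n+1}/w+\eps_n).
\end{equation}
The scaled residual $D_n:=e^{\chi(n+1)}(y_{n+1}-F(y_n))$ then satisfies
\begin{equation}\label{eq:res}
D_n=e^{(\chi-\sigma/2)(n+1)}\,\frac{\xi_{n+1}}{w}+\omega e^{(\chi-\kappa)(n+1)}\big(\eta_{n+1}-e^\kappa\eta_nT\big)+\eps_n .
\end{equation}
In particular, $D_n=O(n)$. If $\kappa>\sigma/2$, then $D_n=\xi_{n+1}/w+\eps_n$.

\subsection{Different growth rates}

In Theorem \ref{thm:class}, suppose that $\sigma<\tilde\sigma$. Under $P_{\tilde\theta}$, equation \eqref{eq:res} shows that $\rho^{n+1}(y_{n+1}-\tilde F(y_n))\to0$. Under $P_\theta$, the same quantity equals
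\[
\rho^{n+1}(F-\tilde F)(y_n)+\xi_{n+1}/w+\eps_n ,
\]
which does not tend to zero, by (M1). So the laws are singular. From now on, $\sigma=\tilde\sigma$.

\subsection{A test based on the residuals}

Put $\phi=F-\tilde F$, and define
\[
\delta_n=e^{\chi(n+1)}\phi(y_n),\qquad \Omega=\Big\{\sum_n|\delta_n|^2=\infty\Big\}.
\]
These are defined by the data alone, and $\tilde D_n=D_n+\delta_n$. In the canonical form for $\theta$, also put $m_n=e^{\chi(n+1)}\phi(u_n)$.

\begin{lemma}\label{lem:test}
Suppose that $\kappa>\sigma/2$ or $T=\tilde T$. Then $P_\theta$ and $P_{\tilde\theta}$ are singular on $\Omega$. If almost surely $m_n$ does not tend to zero, they are singular.
\end{lemma}
\begin{proof}
Under $\theta$, the difference $\delta_n-m_n$ is $O(ne^{(\chi-\kappa)n})$ times the supremum of $|D\phi|$ on the segment from $u_n$ to $y_n$. If $\kappa>\sigma/2$, the first factor is negligible. If $T=\tilde T$, then $D\phi(0)=0$, and the second factor is negligible. In both cases $\delta_n=m_n+\eps_n$. Thus $\Omega$ coincides almost surely with $\{\sum|m_n|^2=\infty\}$, and on this event $\sum_{k\le n}|\delta_k|^2\sim\sum_{k\le n}|m_k|^2$.

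Insert \eqref{eq:res} into $\sum_{k\le n}\langle D_k,m_k\rangle$. The exponential coefficients in \eqref{eq:res} are bounded. On $\Omega$, the sum involving $\xi$ is $o(\sum_{k\le n}|m_k|^2)$ by (M2). The same holds for each of the two sums involving $\eta$, since $(\eta_k)$ is independent of $(m_k)$. The negligible terms contribute $O((\sum_{k\le n}|m_k|^2)^{1/2})$. Replacing $m_k$ by $\delta_k$ changes the sum by $O(1)$, because $D_k=O(k)$. Hence
\[
\frac{\sum_{k\le n}\langle D_k,\delta_k\rangle}{\sum_{k\le n}|\delta_k|^2}\to0\qquad P_\theta\text{-almost surely on }\Omega .
\]
By symmetry, the same holds under $P_{\tilde\theta}$ with $\tilde D_k$ in place of $D_k$. The displayed ratio therefore tends to $-1$ under $P_{\tilde\theta}$ on $\Omega$. This proves the first claim. Under the hypothesis of the second, $P_\theta(\Omega)=1$.
\end{proof}

\subsection{Failure of condition (ii)}

Here $\kappa>\sigma/2$ and $D\phi(0)=T-\tilde T\neq0$. By \eqref{eq:ures},
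\[
m_{n+1}=\rho^{n+2}\phi(F(u_n))+\rho\,\xi_{n+1}(T-\tilde T)/w+\eps_n .
\]
By (M1), this does not tend to zero. Lemma \ref{lem:test} gives singularity.

\subsection{Failure of condition (iii)}

Again $\kappa>\sigma/2$. Let $\Lambda$ be the event that $n^{-1}\sum_{k\le n}D_k^\top D_k$ converges to a positive multiple of $S$. By \eqref{eq:res} and the law of large numbers, $P_\theta(\Lambda)=1$.

Outside $\Omega$, the difference $\tilde D_n-D_n$ is square summable. Under $P_{\tilde\theta}$, the same averages then converge to a positive multiple of $\tilde S$. So if (iii) fails, $P_{\tilde\theta}(\Lambda\setminus\Omega)=0$, and the laws are singular outside $\Omega$. By Lemma \ref{lem:test}, they are also singular on $\Omega$.

\subsection{The threshold}

One case remains in Theorem \ref{thm:class}, and it also contains the singular case of Theorem \ref{thm:threshold}. Suppose that $T=\tilde T$ and that $h=\tilde\beta-\beta$ satisfies $\rmin+r(h)\le\chi$. Then $\rmin$ and $r(h)$ are both smaller than $\sigma/2$.

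Put $f=(I-e^{-\sigma}M)h\in V$, so that $r(f)=r(h)$. By \eqref{eq:F},
\[
\phi(u)=\frac{(uf)\,uT}{\big(1+u(I-T)\beta\big)\big(1+u(I-T)\tilde\beta\big)} .
\]
Since $T$ is invertible on $H$, almost surely there is $c>0$ such that
\begin{equation}\label{eq:mlower}
|m_n|\ge c\,e^{(\chi-\sigma)n}|X_n|\,|X_nf|\qquad\text{for large }n .
\end{equation}
We bound the last two factors from below.

Let $B=\rho^{-1}M|_V$, so that $X_{n+1}p=X_nBp+\xi_{n+1}p$ for $p\in V$. If $p$ is a complex eigenvector of $B$ with eigenvalue $z$, where $|z|>1$, then
\begin{equation}\label{eq:mode}
z^{-n}X_np\to X_0p+\sum_{k\ge1}z^{-k}\xi_kp .
\end{equation}
The limit is nonzero almost surely, since $X_0p$ has no atoms and is independent of the sum. Taking $|z|=e^\alpha$ gives $|X_n|\ge ce^{\alpha n}$ for large $n$.

On the subspace spanned by $f,Bf,B^2f,\ldots$, the spectral radius of $B$ is $e^{\alpha(f)}$. So there is an eigenvector $p=\sum_{j<K}q_jB^jf$ with $|z|=e^{\alpha(f)}$. Since $X_{n+j}f=X_nB^jf+O(n)$,
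\[
X_np=\sum_{j<K}q_jX_{n+j}f+O(n).
\]
By \eqref{eq:mode}, $\max_{0\le j<K}|X_{n+j}f|\ge ce^{\alpha(f)n}$ for large $n$.

Substituting both bounds into \eqref{eq:mlower}, and decreasing $c$, we get
\[
\max_{0\le j<K}|m_{n+j}|\ge c\,e^{(\chi-\rmin-r(h))n}\ge c\qquad\text{for large }n .
\]
Thus $m_n$ does not tend to zero, even when $\rmin+r(h)=\chi$. Lemma \ref{lem:test} gives singularity. This completes the proofs of Theorems \ref{thm:threshold} and \ref{thm:class}. \qed

\section{Proof of Corollary \ref{cor:rates}}\label{app:rates}

Let $\tilde\theta\in\Theta_\kappa$, and suppose that $P_{\tilde\theta}$ is not singular to $P_\theta$. Then (i)--(iv) hold. Both $A|_V$ and $\tilde A|_V$ are the principal logarithm of $M|_V$, so they agree. It follows that $\tilde A=A+v\gamma$, where $v=\tilde\lambda-\lambda\in V$. As in Appendix \ref{app:exchange}, $\tilde\beta-\beta=(\sigma I-A|_V)^{-1}v$. Condition (iv) therefore reads $\rmin+r(v)>\sigma/2$.

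\medskip
(1) If $\rmin+\rmax\le\sigma/2$, this forces $v=0$, so $\tilde\nu=\nu$ and $\tilde\lambda=\lambda$. Otherwise, choose a small real $v\ne0$ with $r(v)=\rmax$. The model $\theta^v$ has the same spectrum as $\theta$, so it lies in $\Theta_\kappa$. It has different $\nu$ and $\lambda$, and its law is equivalent to $P_\theta$ by Theorem \ref{thm:threshold}.

\medskip
(2) Equation \eqref{eq:SG} at $t=1$ defines a linear map $G|_V\mapsto S$ on quadratic forms on $V$. The map is the same for both models. Its eigenvalues are
\[
e^{-\sigma}\int_0^1e^{(\mu+\mu'-\sigma)t}\,dt,
\]
where $\mu$ and $\mu'$ are eigenvalues of $A|_V$. They are nonzero because $|\operatorname{Im}(\mu+\mu')|<2\pi$. So (iii) is equivalent to $\tilde G=cG$ on $V$. By \eqref{eq:G1}, this says that
\begin{equation}\label{eq:bdiff}
(c-1)G(f)=2\gamma\big((\tilde b-b)f^2\big),\qquad f\in V .
\end{equation}

By \eqref{eq:G2}, the coefficient of $f_jf_k$ in $G$, for $j<k$, is $-2\gamma_j\gamma_ks_{jk}$. A quadratic form vanishes on $V$ exactly when it is $\gamma f$ times a linear form. Comparing off-diagonal coefficients, we see that $G$ agrees on $V$ with a diagonal form if and only if $s$ is additive.

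Suppose that $s$ is not additive. Then \eqref{eq:bdiff} forces $c=1$. Taking $f=e_j/\gamma_j-e_k/\gamma_k$, with $e_j$ the unit vectors, gives
\[
(\tilde b_j-b_j)/\gamma_j+(\tilde b_k-b_k)/\gamma_k=0\qquad\text{for all }j\ne k .
\]
The equations $s_{jk}=a_j+a_k$ are always solvable for $K\le3$, so here $K\geq4$. It follows that $\tilde b=b$.

Suppose instead that $s$ is additive, and write $G(f)=\gamma(gf^2)$ on $V$. Then $g\ne0$, since $G$ is positive definite by \eqref{eq:G2}. Add $(c-1)g/2$ to both $b$ and $d$, with $c\ne1$ close to 1. The rates remain positive, $A$ is unchanged, and \eqref{eq:bdiff} holds. By Theorem \ref{thm:class}, the new law is equivalent to $P_\theta$, although $b$ has changed.

Finally, for $K\ge4$, additivity implies $s_{12}+s_{34}=s_{13}+s_{24}$. We may use $(\gamma,\sigma,\nu,b)$ as smooth coordinates for the model, since $\gamma A=\sigma\gamma$ determines the diagonal of $A$. In these coordinates the condition is a nontrivial linear equation in $\nu$, so it defines a null set. \qed

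\section{Proof of Proposition \ref{prop:mobius}}\label{app:mobius}

We work in the canonical form. Since $r<\min(\kappa,\sigma/2)$, equation \eqref{eq:mode} gives
\[
x_n-\gamma_1=Ce^{-rn}(1+o(1))
\]
for a random $C\ne0$. So the gaps between $x_n$, $x_{n+1}$ and $x_{n+2}$ are of exact order $e^{-rn}$. By \eqref{eq:res}, $x_{n+1}=\mathcal F(x_n)+O(ne^{-\chi n})$.

Form the divided differences of the data,
\[
c_1=\frac{x_{n+2}-x_{n+1}}{x_{n+1}-x_n},\qquad c_1'=\frac{x_{n+3}-x_{n+1}}{x_{n+2}-x_n},\qquad c_2=\frac{c_1'-c_1}{x_{n+2}-x_{n+1}} .
\]
They differ from the corresponding divided differences of $\mathcal F$ by $O(ne^{(2r-\chi)n})$, which tends to zero. Hence $c_1,c_1'\to\mathcal F'(\gamma_1)=e^{-r}$ and $c_2\to\mathcal F''(\gamma_1)/2$.

Substitution shows that the interpolating M\"obius map is
\[
x\mapsto x_{n+1}+\frac{c_1(x-x_n)}{1-c_2(x-x_{n+1})/c_1'} .
\]
Its coefficients converge. The limit is a M\"obius map with the same value and the same first two derivatives as $\mathcal F$ at $\gamma_1$, so it equals $\mathcal F$. \qed

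\end{document}
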